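# ORDER OR ACCRETIVITY: LEVITIN–POLYAK WELL-POSEDNESS FOR CLASSES OF QUASI-VARIATIONAL INEQUALITIES ON NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-variational inequalities in $L^2$ with a scalar unknown and pointwise bounds. They are assembled on arbitrary measurable networks from translates of prescribed locally Lipschitz interaction and obstacle laws, with strongly increasing local terms and discounted obstacles. We assume that some interaction law couples two variables. We prove that unique solvability implies Levitin–Polyak well-posedness throughout such a class if and only if one of two conditions holds. Either the interactions are cooperative and the obstacles are isotone, or all interactions are $\ell^p$-accretive for a single $p\in[1,\infty]$, the obstacles being constant if $p<\infty$ and nonexpansive if $p=\infty$. The second condition is equivalent to uniqueness on all finite networks. The same dichotomy characterizes solvability, provided that some interaction is not a gradient or some obstacle is not constant. In the remaining case it characterizes the existence of minimizers.

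*2020 Mathematics Subject Classification:* 49K40, 49J40, 47H06, 90C33.

*Key words and phrases:* Quasi-variational inequality, Levitin–Polyak well-posedness, Accretive operator, Cooperative system, P-matrix.

## 1. INTRODUCTION

Well-posedness in the sense of Tykhonov [21] and of Levitin and Polyak [12] requires that points which almost solve a problem lie close to its solution. The notion arose in optimization [3] and was later carried over to variational and quasi-variational inequalities [4, 13].

Wang, Huang and Wong [22] studied Levitin–Polyak (for short, LP) well-posedness for generalized quasi-variational inclusions. Two of their theorems reduce it to a question about exact solutions. In finite dimension, under continuity and boundedness assumptions, a problem is LP well-posed if and only if it is uniquely solvable [22, Theorem 3.4]. It is LP well-posed in the generalized sense if and only if it is solvable [22, Theorem 3.5]. Both proofs rest on compactness.

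In function spaces, compactness is usually replaced by one of two hypotheses. The first is monotonicity, accretivity or contractivity [2, 9, 10]. The second is preservation of order [1, 18]. Both reappear as sufficient conditions in game theory [6, 14, 15]. It is natural to ask whether any other hypothesis could serve.

We answer this question for classes of problems that are closed under interconnection. Fix a family $\Gamma$ of interaction laws and a family $\Lambda$ of obstacle laws, all locally Lipschitz, and suppose that some member of $\Gamma$ couples two variables. Consider all scalar, pointwise constrained problems assembled from translates of these laws, with strongly increasing local terms and discounted obstacles (Definition 3.1). Let (O) and $(\mathrm A_p)$ be the order and accretivity conditions of Definition 2.2. We prove the following.

1. The conclusion of [22, Theorem 3.4] holds throughout the class if and only if (O) or some $(\mathrm A_p)$ holds (Theorem 3.1).
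2. The conclusion of [22, Theorem 3.5] holds throughout the class if and only if some $(\mathrm A_p)$ holds. This is also equivalent to uniqueness on all finite networks (Theorem 3.2).
3. If some interaction law is not a gradient or some obstacle law is not constant, then all problems in the class are solvable if and only if (O) or some $(\mathrm A_p)$ holds (Theorem 3.3).

Thus uniqueness on finite networks, a property that mentions no norm, produces an exponent $p$. Every $p\in[1,\infty]$ occurs, but only $p=\infty$ remains once the constraint depends on the unknown.

The sufficiency of the two conditions follows from classical contraction and monotone iteration arguments. The contribution of this paper is their necessity, which to our knowledge is new. Several ingredients have precedents. Sandberg and Willson [16] related uniqueness in a fixed circuit to principal minors. Power functions emerge from positivity of polynomials in Turgut's work on catalytic majorization [20]. Ergodic obstructions to measurable equilibria are due to Simon [17] and Hellman [8], and the last step of Theorem 3.3 adapts their idea. Classifying families of local laws by means of gadgets is the method of constraint satisfaction theory; see Kolmogorov and Živný [11].

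## 2. PRELIMINARIES

On $\mathbb R^k$, $|z|$ denotes the maximum norm. We write $\Pi_r$ for the projection of $\mathbb R$ onto $[-r,r]$, and set $\operatorname{sgn}0=0$.

**Definition 2.1.** A real square matrix $A$ is said to be

(i) *cooperative* if $A_{ij}\le0$ for $i\ne j$;

(ii) *$p$-accretive*, $1\le p<\infty$, if $\sum_i|v_i|^{p-1}\operatorname{sgn}(v_i)(Av)_i\ge0$ for all $v$;

(iii) *$\infty$-accretive* if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$.

Let $\Gamma$ be a family of locally Lipschitz mappings $F:\mathbb R^k\to\mathbb R^k$, and let $\Lambda$ be a possibly empty family of locally Lipschitz functions $\varphi:\mathbb R^k\to\mathbb R$. The number $k$ may vary from member to member. Let $J\Gamma$ and $J\Lambda$ be the sets of their Jacobian matrices and gradients at points of differentiability. We call $\Gamma$ *coupled* if some matrix in $J\Gamma$ is not diagonal.

**Definition 2.2.** The pair $(\Gamma,\Lambda)$ satisfies

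- (O) if every $A\in J\Gamma$ is cooperative and every $q\in J\Lambda$ has nonnegative entries;
- $(\mathrm A_p)$, $1\le p<\infty$, if every $A\in J\Gamma$ is $p$-accretive and every $\varphi\in\Lambda$ is constant;
- $(\mathrm A_\infty)$ if every $A\in J\Gamma$ is $\infty$-accretive and $\|q\|_1\le1$ for every $q\in J\Lambda$.

The conditions on $J\Lambda$ in (O) and $(\mathrm A_\infty)$ say that the obstacle laws are isotone and nonexpansive in the maximum norm, respectively. For $p=2$, the condition on $J\Gamma$ is monotonicity.

**Lemma 2.1.** ([5]) *A square matrix $N$ is a P-matrix, that is, all its principal minors are positive, if and only if $\max_i\xi_i(N\xi)_i>0$ for every $\xi\neq0$.*

**Lemma 2.2.** (Pólya; [7, Theorem 56]) *Let $R(s,t)$ be a homogeneous polynomial that is negative on $\{s,t\ge0,\ s+t=1\}$. Then, for large $n$, every monomial of degree $n+\deg R$ has a negative coefficient in $(s+t)^nR$.*

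Let $\mathbb T=\mathbb R/\mathbb Z$ carry Lebesgue measure, and let $\sigma\omega=\omega+\vartheta$ with $\vartheta$ irrational. The next lemma is standard.

**Lemma 2.3.** (i) *If $f\in L^2(\mathbb T)$ and $f\circ\sigma=-f$, then $f=0$.*

(ii) *There are measurable $u_n:\mathbb T\to\{-1,1\}$, tending weakly to $0$, such that the measure of $\{u_n\circ\sigma\ne-u_n\}$ tends to $0$.*

*Proof.* For (i), compare Fourier coefficients. For (ii), choose integers $k_n\to\infty$ with $k_n\vartheta\to\frac12$ in $\mathbb T$. Put $u_n(\omega)=u(k_n\omega)$, where $u=1$ on $[0,\frac12)$ and $u=-1$ elsewhere. ∎

## 3. LP WELL-POSEDNESS FOR NETWORK PROBLEMS

Let $(V,m)$ be a finite measure space, whose points we call *nodes*. A measurable map $\tau$ from a finite measure space $(W,\pi)$ to $V$ is *admissible* if $\pi(\tau^{-1}B)\le Cm(B)$ for some $C$ and all measurable $B$. Then $x\mapsto x\circ\tau$ and its adjoint $\tau_*$ are positive and bounded on every $L^p$, and $\tau_*(f\cdot x\circ\tau)=x\,\tau_*f$.

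**Definition 3.1.** A *network over $(\Gamma,\Lambda)$* consists of $(V,m)$ and the following data.

(i) *Bounds* $a\le b$ in $L^\infty(V)$. We put $X=\{x\in L^2(V):a\le x\le b\}$.

(ii) A measurable *local term* $g:V\times\mathbb R\to\mathbb R$ with $g(\cdot,0)\in L^\infty$ and, for some $0<c\le C$,
$$c(t-t')\le g(v,t)-g(v,t')\le C(t-t')\qquad(t\ge t').$$

(iii) Finitely many *interactions*. Each consists of a translate $F_j=F(\cdot+s)$ of some $F\in\Gamma$, a finite measure space $(W_j,\pi_j)$, and a tuple $\tau_j=(\tau_{j1},\dots,\tau_{jk})$ of admissible maps $W_j\to V$.

(iv) Finitely many *obstacles*, carried by disjoint measurable sets $V_l\subseteq V$. Each has the form $y_l+\lambda_l\varphi_l(x\circ\tau'_l)$. Here $y_l\in L^\infty(V_l)$, $0\le\lambda_l<1$, $\varphi_l$ is a translate of a member of $\Lambda$, and $\tau_l'$ is a tuple of admissible maps $V_l\to V$.

For $x\in X$ define
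$$T(x)=g(\cdot,x)+\sum_{j,i}(\tau_{ji})_*\big[F_{ji}(x\circ\tau_j)\big],\qquad K(x)=\{u\in X:u\le\Psi(x)\},$$
where $F_{ji}$ is the $i$th component of $F_j$. Here $\Psi(x)=a\vee\big(b\wedge(y_l+\lambda_l\varphi_l(x\circ\tau_l'))\big)$ on $V_l$, and $\Psi(x)=b$ elsewhere. Both $T$ and $\Psi$ are Lipschitz in $L^2$ and bounded in $L^\infty$. We consider the following problem.

**(QVI):** Find $x\in K(x)$ such that $\langle T(x),u-x\rangle\ge0$ for all $u\in K(x)$.

This is the inclusion problem of [22] with $X_0=X$, $G(x,y,u)=\langle y,u-x\rangle-\mathbb R_+$ and $e\equiv1$.

A network is *finite* if $V$ and all $W_j$ are finite and $m$ is the counting measure. In that case, weighted copies of the laws have their $k$ *terminals* attached to nodes. The value of $T(x)$ at a node is the local term plus the contributions of the terminals attached there.

Following [22], let
$$\Omega(\varepsilon)=\{x\in X: d(x,K(x))\le\varepsilon,\ \langle T(x),u-x\rangle\ge-\varepsilon\ \ \forall u\in K(x)\}.$$

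**Definition 3.2.** A sequence $x_n\in\Omega(\varepsilon_n)$ with $\varepsilon_n\to0$ is an *approximating sequence*. (QVI) is *LP well-posed* if it has a unique solution and every approximating sequence converges to it in $L^2$. It is *LP well-posed in the generalized sense* if it is solvable and every approximating sequence has a subsequence converging to a solution.

A point $x\in X$ solves (QVI) if and only if the *node condition*
$$x(v)\le\Psi(x)(v),\qquad T(x)(v)\,(t-x(v))\ge0\quad\forall t\in[a(v),\Psi(x)(v)]$$
holds almost everywhere. If $x_n\in X$ satisfies it outside a set whose measure tends to $0$, then $\{x_n\}$ is an approximating sequence. For any $\gamma>0$, the solutions are the fixed points of
$$P(x)=a\vee\big(\Psi(x)\wedge(x-\gamma T(x))\big),$$
the projection of $x-\gamma T(x)$ onto $K(x)$.

We begin with sufficiency.

**Property 3.1.** *Under* (O), *every problem* (QVI) *is solvable, and it is LP well-posed if its solution is unique. Under any $(\mathrm A_p)$, every problem* (QVI) *is LP well-posed.*

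*Proof.* We first show that, for small $\gamma$, the map $I-\gamma T$ is isotone on $X$ under (O) and is an $L^p$-contraction under $(\mathrm A_p)$. The conditions of Definition 2.1 are preserved by averaging, and the constants below are uniform under mollification. So we may assume that the $F_j$ are $C^1$.

For $x,x'\in X$ we have $T(x)-T(x')=L(x-x')$, where
$$Lw=\tilde cw+\sum_{j,i,i'}(\tau_{ji})_*\big[A^j_{ii'}\,w\circ\tau_{ji'}\big].$$
Here $c\le\tilde c\le C$, and $A^j$ is the average of $DF_j$ along the segment from $x'\circ\tau_j$ to $x\circ\tau_j$. The first term and the terms with $i=i'$ together form multiplication by a function $D_0$. Write $L=D_0+L'$. A constant $C_1$, independent of $x$ and $x'$, bounds $|D_0|$ and the norm of $L$ on each $L^p$. Let $\gamma<\min\{1/C_1,c/C_1^2\}$.

Under (O), $I-\gamma L=(1-\gamma D_0)-\gamma L'$ is a positive operator. Under $(\mathrm A_\infty)$, we have $|L'w|\le(D_0-c)\|w\|_\infty$, so $\|I-\gamma L\|_\infty\le1-\gamma c$. Under $(\mathrm A_p)$ with $p<\infty$, testing with $|w|^{p-1}\operatorname{sgn}w$ gives $\|(I+\gamma L)w\|_p\ge(1+\gamma c)\|w\|_p$. Applying this to vectors in the range of $I-\gamma L$ yields
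$$\|I-\gamma L\|_p\le\frac{1+\gamma^2C_1^2}{1+\gamma c}<1.$$

Consequently, under $(\mathrm A_p)$, $P$ is an $L^p$-contraction of $X$; for $p=\infty$ this uses $\lambda_l<1$. Under (O), $P$ is isotone. Then $P^Na\le P^Nx\le P^Nb$, and the two outer sequences converge monotonically to solutions. In either case, if $x^*$ is the only solution, then $P^N\to x^*$ in $L^2$, uniformly on $X$.

Let $x\in\Omega(\varepsilon)$, and let $x'$ be its projection onto $K(x)$. From $\langle x-\gamma T(x)-Px,\,x'-Px\rangle\le0$ we get
$$\|x-Px\|_2^2\le\langle x-Px,x-x'\rangle+\gamma\langle T(x),x'-x\rangle+\gamma\langle T(x),x-Px\rangle\le C_2\varepsilon.$$
Since $P$ is Lipschitz in $L^2$,
$$\|x-x^*\|_2\le C(N)\sqrt\varepsilon+\sup_{u\in X}\|P^Nu-x^*\|_2.$$
Let $\varepsilon\to0$ and then $N\to\infty$. ∎

We turn to necessity. Laws may be translated, and additive constants may be absorbed in $g$ and $y_l$. Hence each $A\in J\Gamma$ provides a law $F(z)=Az+o(|z|)$, and each $q\in J\Lambda$ provides a law $\varphi(z)=\langle q,z\rangle+o(|z|)$, both vanishing at $0$. To *ground* a terminal is to attach it to a node with $a=b=0$.

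A *network matrix* is a finite sum
$$M=\sum_jw_jE_j^{\mathsf T}A_jE_j,\qquad w_j\ge0,\quad A_j\in J\Gamma,$$
where each row of $E_j$ is a coordinate vector or zero. Attaching the corresponding laws as the $E_j$ prescribe, with zero rows grounded, gives a compound law $Mz+o(|z|)$. It can be used like any other law.

The next result is the source of the exponent $p$.

**Property 3.2.** *Let $\Gamma$ be coupled, and suppose that there is no $p\in[1,\infty]$ for which all matrices in $J\Gamma$ are $p$-accretive. Then there are a network matrix $M$ and a vector $x$ with $x_i(Mx)_i<0$ for every $i$.*

*Proof.* Let $A\in J\Gamma$, and let $v\ne0$ be a vector whose nonzero entries have distinct moduli. With sums taken over the support of $v$, put
$$\beta_i=\frac{(Av)_i}{v_i},\qquad f_{A,v}(p)=\frac{\sum_i|v_i|^p\beta_i}{\sum_i|v_i|^p}\qquad(p\in\mathbb R).$$
This function extends continuously to $[-\infty,\infty]$. Its values at $\infty$ and $-\infty$ are the $\beta_i$ belonging to the largest and the smallest nonzero modulus. The extension is jointly continuous in $p$ and the nonzero entries of $v$.

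For each $p\in[-\infty,\infty]$, some such pair has $f_{A,v}(p)<0$:

- For $1\le p<\infty$, this is the hypothesis, after a small perturbation of the nonzero entries of $v$.
- For $p=\infty$, choose $A$ and $i$ with $A_{ii}<\sum_{j\ne i}|A_{ij}|$. Take $v_i=1$ and $v_j=-t_j\operatorname{sgn}A_{ij}$, with distinct $t_j<1$ close to $1$.
- For $-\infty\le p<1$, choose $A_{ij}\ne0$ with $i\neq j$. Take $v_j=1$, $v_i=-\varepsilon\operatorname{sgn}A_{ij}$, and all other entries $0$. As $\varepsilon\to0$, $\beta_j$ stays bounded while $\beta_i=A_{ii}-|A_{ij}|/\varepsilon$. Thus $\beta_i<0$, and $\varepsilon^p\beta_i\to-\infty$ for finite $p<1$.

By compactness, there are finitely many pairs $(A_l,v^l)$ with $\min_lf_{A_l,v^l}<0$ on $[-\infty,\infty]$. This persists when the $v^l$ are rescaled or their nonzero entries are slightly perturbed. We may therefore assume that, for one $\rho>1$, all nonzero entries satisfy $|v_i^l|=\rho^{\nu_{li}}$ with integers $\nu_{li}$, and that $\min_i\nu_{li}=0$. Let $n_l=\max_i\nu_{li}$ and
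$$R_l(s,t)=\sum_i\beta^l_i\,s^{\nu_{li}}t^{\,n_l-\nu_{li}}.$$
The substitution $s/t=\rho^p$ shows that $\min_lR_l<0$ on the closed segment $\{s,t\ge0,\ s+t=1\}$. Hence $\sum_l\chi_lR_l<0$ there, where $\chi_l=\max\{-R_l,0\}$.

Let $Q_l(s,t)$ be the Bernstein polynomial of $\chi_l$ of degree $N-n_l$, in homogeneous form. Its coefficients are nonnegative. For large $N$, the homogeneous polynomial $R=\sum_lQ_lR_l$ of degree $N$ is negative on the segment. Multiply all $Q_l$ by a power of $s+t$, increasing $N$ accordingly. By Lemma 2.2, we may then assume that all $N+1$ coefficients of $R$ are negative.

Take the numbers $\pm\rho^n$, $0\le n\le N$, as nodes, and let $x$ assign to each node its own value. Let $w_{ln}$ be the coefficient of $s^nt^{N-n_l-n}$ in $Q_l$. For each $l$, each $0\le n\le N-n_l$ and each sign, take a copy of $A_l$ with weight $w_{ln}$. Attach its terminal $i$ to the node $\pm\rho^nv_i^l$, or ground it if $v_i^l=0$.

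An ungrounded terminal contributes to $Mx$ the value of its node multiplied by $w_{ln}\beta_i^l$. Therefore, at either node $\pm\rho^{n'}$, the quotient $Mx/x$ equals
$$\sum_{l,i,n:\ n+\nu_{li}=n'}w_{ln}\beta_i^l.$$
This is the coefficient of $s^{n'}t^{N-n'}$ in $R$, which is negative. ∎

A *device* is a finite network in which some nodes, the *ports*, have no bounds, local terms or obstacles yet. Given port values $z$, a *response* is a choice $\xi$ of values at the remaining, *inner*, nodes that satisfies their bounds and node conditions. Responses exist by Brouwer's theorem. The *flux* $\Theta(z,\xi)$ is the contribution of the interactions to $T$ at the ports.

A device *realizes* a matrix $B$ if $0$ is the only response to $0$ and $\Theta(z,\xi)=Bz+o(|z|)$ as $z\to0$, uniformly over responses. Realizable matrices are closed under sums, positive multiples and permutations of the ports.

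**Property 3.3.** *Let $M$ be a network matrix whose index set is split into $I$ and $Q$. Let $D$ be a positive diagonal matrix such that $N=M_{QQ}+D$ is a P-matrix ($Q$ may be empty). Then $M_{II}-M_{IQ}N^{-1}M_{QI}$ is realized by a device without obstacles.*

*Proof.* Take $I$ as the ports. Give each $i\in Q$ the local term $D_{ii}t$ and the bounds $\pm\delta$. At these nodes,
$$T=N\xi+M_{QI}z+o(|\xi|+|z|).$$
By Lemma 2.1 and compactness, $\max_i\xi_i(N\xi)_i\ge\theta|\xi|^2$ for some $\theta>0$. Every response satisfies $\xi_iT_i\le0$ for all $i$. For small $\delta$ and $|z|\le\delta$, it follows that
$$\theta|\xi|^2\le|\xi|\big(|M_{QI}z|+\tfrac\theta2(|\xi|+|z|)\big),$$
so $|\xi|\le C|z|$. For small $z$ the bounds are therefore inactive. Hence $T=0$ on $Q$, and
$$\xi=-N^{-1}M_{QI}z+o(|z|).\tag{3.1}$$
Substituting (3.1) into the flux proves the claim. ∎

**Property 3.4.** *Assume the hypotheses of Property 3.2.*

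(i) *Every negative number is realized by a device with one port.*

(ii) *If some matrix in $J\Gamma$ is not cooperative, then for some $s\in\mathbb R$ the matrix $\begin{pmatrix}s&1\\1&s\end{pmatrix}$ is realized by a device that is symmetric in its two ports.*

(iii) *If, in addition, some matrix in $J\Gamma$ is not symmetric, then for $\varsigma=\pm1$ some $2\times2$ matrix $B^\varsigma$ with $B^\varsigma_{12}=-4\varsigma$ and $B^\varsigma_{21}=0$ is realizable.*

*Proof.* (i) Take $M$ from Property 3.2. By Lemma 2.1, $M'=M+\varepsilon\,\mathrm{Id}$ is not a P-matrix for small $\varepsilon>0$. Choose a minimal index set on which $M'$ has a nonpositive principal minor, and ground all other nodes. Let one index $i$ of this set be the port, and let $Q$ consist of the rest. By minimality, $N=M'_{QQ}$ is a P-matrix. The Schur determinant formula gives
$$M_{ii}-M_{iQ}N^{-1}M_{Qi}\le-\varepsilon.$$
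Apply Property 3.3 and rescale.

(ii) By grounding terminals, we obtain a $2\times2$ network matrix $A$ with $A_{12}=\alpha>0$. Put $\beta=A_{21}$. If $\beta\ge0$, attach copies of $A$ to the pairs of ports $(1,2)$ and $(2,1)$. Both off-diagonal entries are then $\alpha+\beta>0$.

If $\beta<0$, add an inner node $3$ and attach copies to $(1,3)$ and $(2,3)$. Choose $D$ so that the number $N$ is positive. Property 3.3 gives the off-diagonal entries $-\alpha\beta/N>0$. In both cases, rescale.

(iii) The pairs $(B_{12},B_{21})$ of realizable matrices form a convex cone that is invariant under exchange of the coordinates. By (ii), it contains $(1,1)$. Copies of $A$ attached to $(1,3)$ and $(3,2)$ give the pair $-(\alpha^2,\beta^2)/N$, so the cone contains $(-1,-1)$. By hypothesis it also contains a pair with unequal entries. Hence it is the whole plane. ∎

Nonconstant obstacles allow the construction of amplifiers.

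**Property 3.5.** *Let $\Gamma$ be coupled, let some $\varphi\in\Lambda$ be nonconstant, and let $(\mathrm A_\infty)$ fail. Let $\varsigma=1$; if* (O) *also fails, $\varsigma=-1$ is allowed as well. Then there are a device with one port, to which no interaction is attached, and an obstacle $\zeta$ depending on its inner nodes, such that for all small $z$ and all responses $\xi$,*
$$\xi=0\ \text{ and }\ \zeta=0\quad\text{if }z=0,\qquad \varsigma\,\zeta/z\ge2\quad\text{if }z\ne0.$$

*Proof.* Call a vector a *gate* if it has one of two forms:

- type I: $\lambda q$, with $q\in J\Lambda$ and $0\le\lambda<1$;
- type II: $-(M_{12},\dots,M_{1k})/d$, with $M$ a network matrix and $d>\max\{M_{11},0\}$.

There is a gate $q^*$ with $\|q^*\|_1>1$. This is clear if some $q\in J\Lambda$ has $\|q\|_1>1$. Otherwise, after relabeling, some $A\in J\Gamma$ has $A_{11}<\sum_{j>1}|A_{1j}|$. If this sum is positive, take $d$ slightly below it. If it is zero, then $A_{11}<0$. In that case take a network matrix with $M_{12}\ne0$, make $M_{11}$ negative by adding a multiple of $A_{11}$, and take $d$ small.

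A *circuit* is a finite list $\xi_0=z$, $\xi_l=\langle q_l,\xi^{(l)}\rangle$, where each $q_l$ is a gate and each entry of $\xi^{(l)}$ is $0$ or an earlier variable. Thus $\xi_l=G_lz$ for certain *gains* $G_l$. Start with $\xi_1=\kappa z$, where $\kappa\ne0$ is an entry of a gate of type I, and do not use $z$ again.

If (O) holds, all gates are nonnegative, and repeated use of $q^*$ gives arbitrarily large positive gains. If (O) fails, some gate has a negative entry, so gains of both signs occur. Given variables with gains $\ge t$ and $\le-t$, feed them into $q^*$ according to the signs of its entries, and also in the opposite way. This gives gains $\ge\|q^*\|_1t$ and $\le-\|q^*\|_1t$. In either case we obtain a circuit whose last variable $\xi_n$ satisfies $\varsigma\kappa G_n\ge3$.

Build a device with port value $z$ and inner nodes $1,\dots,n$, each with bounds $\pm\delta$.

- If $q_l$ has type II, attach the law of $M$ with weight $\varepsilon^l$. Its first terminal goes to node $l$ and the others go to the inputs of the gate. Give node $l$ the local term $\varepsilon^l(d-M_{11})t$.
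- If $q_l$ has type I, give node $l$ the corresponding obstacle $\lambda\varphi(\xi^{(l)})$ and the local term $t-C_0$. Choose $C_0$ so large that $T<0$ there for all states. The value at this node must then equal $\Psi$.

At a node of type II, later gates contribute $O(\varepsilon^{l+1}|\xi|)$ to $T_l$, and the node condition reads $\xi_l=\Pi_\delta(\xi_l-T_l/(\varepsilon^ld))$. So, given $\eta>0$, we can choose $\varepsilon$ and $\delta$ such that every response to $|z|\le\delta$ satisfies, at nodes of both types,
$$\xi_l=\Pi_\delta\big(\langle q_l,\xi^{(l)}\rangle+e_l\big),\qquad|e_l|\le\eta(|z|+|\xi|).$$
Induction on $l$ gives $|\xi|\le C(|z|+\eta|\xi|)$ for $\eta\le 1$, with $C$ depending only on the circuit. For small $\eta$ this means $|\xi|\le2C|z|$. For small $z$ the projections are then inactive, and a second induction gives $|\xi_n-G_nz|\le C'\eta|z|$. Let $\zeta=\kappa\xi_n+o(|\xi_n|)$ be the obstacle of the first gate, applied to $\xi_n$. For small $\eta$ and $z$, it has the required properties. ∎

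The following theorem determines the classes to which [22, Theorem 3.4] extends.

**Theorem 3.1.** *Let $\Gamma$ be coupled. The following are equivalent.*

(a) *For every network over $(\Gamma,\Lambda)$,* (QVI) *is LP well-posed whenever it has exactly one solution.*

(b) (O) *holds, or $(\mathrm A_p)$ holds for some $p\in[1,\infty]$.*

*Proof.* Property 3.1 shows that (b) implies (a). Suppose that (b) fails. We build a network whose node space consists of finitely many copies of $\mathbb T$. One copy carries the *main* values $z(\omega)$, with bounds $\pm r$ for a small $r>0$. The others carry the inner nodes of devices indexed by $\omega$.

*Case 1: all obstacle laws are constant.* Property 3.4(i) and (ii) apply. Fix $w>\max\{0,2s\}$. For each $\omega$, attach the device from (ii) to the main nodes $(\omega,\sigma\omega)$, and attach a device realizing $-w$ to the main node $\omega$. Give the main nodes the local term
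$$g(t)=rH(t/r)+(w-2s)t,\qquad H(t)=\Pi_{3/2}(6t).\tag{3.2}$$
Put $u=z/r$. If $r$ is small and the inner values are responses, then at the main nodes
$$T/r=H(u)+u\circ\sigma+u\circ\sigma^{-1}+e,\qquad|e|\le\tfrac14\|u\|_\infty\le\tfrac14.\tag{3.3}$$

Clearly $x=0$ is a solution. Consider any solution. The node conditions give $uT\le0$. If $u(\omega)\ge\frac14$, then (3.3) yields
$$u(\sigma\omega)\le-\tfrac32+1+\tfrac14=-\tfrac14,$$
and the same holds with the signs reversed. So the sets $U_\pm=\{\pm u\ge\frac14\}$ satisfy $\sigma U_\pm\subseteq U_\mp$ up to null sets. Equality holds because $\sigma$ preserves measure. Lemma 2.3(i), applied to $1_{U_+}-1_{U_-}$, shows that both sets are null.

Now $H(u)=6u$, so (3.3) and $uT\le0$ give $6|u|\le\frac94\|u\|_\infty$. Hence $u=0$, and all inner values vanish. Thus the solution is unique.

Let $x_n$ have the main values $ru_n$, with $u_n$ from Lemma 2.3(ii). Only finitely many port values occur, so fixing one response to each gives measurable inner values. Where $u_n\circ\sigma=u_n\circ\sigma^{-1}=-u_n$, formula (3.3) gives
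$$u_nT/r\le\tfrac32-2+\tfrac14<0,$$
so the node condition holds there. Thus $\{x_n\}$ is an approximating sequence with $\|x_n\|_2\ge r$, and (a) fails.

*Case 2: some obstacle law is nonconstant.* For each $\omega$, attach the device of Property 3.5 with $\varsigma=-1$ to the main node $\sigma\omega$. Give the main node $\omega$ the obstacle $\zeta$ of this device and the local term $t-2r$. Its node condition is $z(\omega)=\Pi_r\zeta$.

Every solution therefore satisfies $\operatorname{sgn}z=-\operatorname{sgn}(z\circ\sigma)$. By Lemma 2.3(i), $x=0$ is the only solution. The main values $ru_n$, completed by responses, satisfy the node condition wherever $u_n\circ\sigma=-u_n$. Again (a) fails. ∎

The corresponding question for [22, Theorem 3.5] is decided by finite networks.

**Theorem 3.2.** *Let $\Gamma$ be coupled. The following are equivalent.*

(a) *$(\mathrm A_p)$ holds for some $p\in[1,\infty]$.*

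(b) (QVI) *is LP well-posed for every network over $(\Gamma,\Lambda)$.*

(c) *For every such network,* (QVI) *is LP well-posed in the generalized sense whenever it is solvable.*

(d) *For every finite network over $(\Gamma,\Lambda)$,* (QVI) *has at most one solution.*

*Proof.* Property 3.1 gives (a)⇒(b), and (b)⇒(c) is trivial.

Suppose that a finite network has two solutions $x^{+1}\neq x^{-1}$. Take disjoint copies of it indexed by $\omega\in\mathbb T$. The solutions $\omega\mapsto x^{u_n(\omega)}$ have no convergent subsequence. This proves (c)⇒(d).

Suppose that (a) fails. If all obstacle laws are constant, take a device realizing $-2$ from Property 3.4(i). Give its port the bounds $\pm r$ and the local term $t$. Otherwise, take the device of Property 3.5 with $\varsigma=1$. Give its port the bounds $\pm r$, the local term $t-2r$ and the obstacle $\zeta$. In both cases, for small $r$, the port values $0$ and $r$ extend to solutions. So (d) fails. ∎

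We next show that the dichotomy also governs existence.

**Theorem 3.3.** *Let $\Gamma$ be coupled. Assume that some member of $\Gamma$ is not a gradient or some member of $\Lambda$ is not constant. Then* (QVI) *is solvable for every network over $(\Gamma,\Lambda)$ if and only if* (O) *or some $(\mathrm A_p)$ holds. If none of these conditions holds, there is a network with no solution and with $\Omega(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$.*

*Proof.* Sufficiency is Property 3.1. Suppose that (O) and all $(\mathrm A_p)$ fail.

Let $\mathbb B$ be the space of sequences $\omega=(\omega_0,\omega_1,\dots)$ of independent, uniformly distributed symbols from $\{\pm1\}\times\{\pm r/2\}$. Let $S$ be the shift, and write $\omega_0=(\varsigma(\omega),h(\omega))$. We use main values $z(\omega)\in[-r,r]$ for $\omega\in\mathbb B$. We arrange that, whenever the inner values are responses, the condition at the main nodes reads $z=\Pi_r\zeta$, where
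$$\varsigma\operatorname{sgn}(z\circ S-h)\,\zeta\ge r\quad\text{wherever }|z\circ S-h|\ge r/2.\tag{3.4}$$

If some obstacle law is nonconstant, proceed as in Case 2 of Theorem 3.1, using at $\omega$ the device with sign $\varsigma(\omega)$ and the input $z(S\omega)-h(\omega)$. The offset is obtained by translating the law of the first gate. For small $r$, Property 3.5 gives (3.4).

Otherwise some Jacobian is not symmetric. Attach a device realizing $B^{\varsigma(\omega)}$ from Property 3.4(iii) to $(\omega,S\omega)$, and one realizing $-w$ to $\omega$. Put $s_0=B_{11}^\varsigma+S_*B_{22}^\varsigma$, and choose $w\ge\|s_0\|_\infty+1$. Give the main nodes the local term $(1+w-s_0)t+4\varsigma h$. For small $r$,
$$\zeta:=z-T=4\varsigma(z\circ S-h)+e,\qquad|e|\le r,$$
which again gives (3.4).

Suppose that a solution exists, and let $\theta$ be the probability that $|z|<r$. If $|z(S\omega)|=r$, then (3.4) applies for both values of $h(\omega)$. If $|z(S\omega)|<r$, it applies for at least one of them. Since $\omega_0$ is independent of $S\omega$, we get $\theta\le\theta/2$. Hence $|z|=r$ and $z=\varsigma\cdot z\circ S$ almost everywhere.

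Independence now gives $\mathbb Ez=0$, and then
$$\mathbb E[z\mid\omega_0,\dots,\omega_{n-1}]=\varsigma(\omega)\cdots\varsigma(S^{n-1}\omega)\,\mathbb Ez=0$$
for all $n$. Thus $z=0$, a contradiction.

Finally, fix a symbol, and let $\nu_n(\omega)$ be the first index at which $n$ consecutive copies of it begin. Put
$$z_n(\omega)=r\prod_{i<\nu_n(\omega)}\varsigma(S^i\omega).$$
Then $z_n=\varsigma\cdot z_n\circ S$ outside the set $\{\nu_n=0\}$, which has probability $4^{-n}$. By (3.4), these main values, completed by responses, form an approximating sequence. ∎

**Example 3.1.** No exponent can be omitted from these theorems. For $p\in[1,\infty]$, consider the linear law
$$A_p=\begin{pmatrix}1-1/p&1\\0&1/p\end{pmatrix}.$$
It is not cooperative, and it is $p$-accretive (by Young's inequality if $p<\infty$). For a finite exponent $q$, the vector $(1,-t)$ gives the expression $1-1/p-t+t^q/p$ in Definition 2.1. This vanishes at $t=1$ with derivative $q/p-1$, so $A_p$ is $q$-accretive only if $q=p$. It is $\infty$-accretive only if $p=\infty$.

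Thus all problems built from $A_p$ alone are LP well-posed. For any $q\ne p$, the two laws $A_p$ and $A_q$ together generate an unsolvable problem and a uniquely solvable problem that is not LP well-posed.

**Remark 3.1.** The theorems concern whole classes. An individual problem may be well-posed for other reasons, such as compactness or a sufficiently strong local term.

**Remark 3.2.** We do not know whether Theorem 3.3 holds for (QVI) when all interaction laws are gradients and all obstacle laws are constant. For minimizers, this case is settled below.

## 4. APPLICATIONS

### 4.1. Well-posedness for minimization problems

Let $\mathcal F$ be a family of functions $f:\mathbb R^k\to\mathbb R$ with locally Lipschitz gradients. Put $\Gamma=\{\nabla f:f\in\mathcal F\}$ and $\Lambda=\emptyset$. A network with $F_j=\nabla f_j$ has the energy
$$\mathcal J(x)=\int_V\int_0^{x(v)}g(v,t)\,dt\,dm+\sum_j\int_{W_j}f_j(x\circ\tau_j)\,d\pi_j .$$
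Recall that $f$ is *submodular* if $f(z\vee z')+f(z\wedge z')\le f(z)+f(z')$. For our functions this means that the Hessians are cooperative; see [19].

**Theorem 4.1.** *The following are equivalent.*

(a) *For every network, $\mathcal J$ attains its minimum on $X$.*

(b) *For every network with exactly one minimizer, every minimizing sequence in $X$ converges to it in $L^2$.*

(c) *All members of $\mathcal F$ are convex, or all are submodular.*

*Proof.* If all members are convex, then $\mathcal J$ is continuous and strongly convex, which gives (a) and (b).

Suppose that all are submodular, and let $\mathcal J(x_n)\le\inf\mathcal J+2^{-n}$. Submodularity and induction give
$$\mathcal J(x_n\vee\dots\vee x_{n'})\le\inf\mathcal J+2^{1-n}\qquad(n'\ge n).$$
By dominated convergence, $\limsup x_n$ is a minimizer, and likewise $\liminf x_n$. This proves (a). If the minimizer is unique, then $x_n$ converges to it. Every subsequence of a minimizing sequence contains a sequence of this kind, so (b) follows.

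Suppose that (c) fails. Some Hessian is not cooperative. Some Hessian has a negative eigenvalue, and so is not $p$-accretive for any $p$. Use the network from Case 1 of Theorem 3.1, with $H$ in (3.2) replaced by $\theta H$ for a parameter $\theta>0$. Normalize all energies to vanish at $0$.

For given port values, any minimizer of the energy of a device is a response. By (3.1), the minimal energy of each of our devices is a continuous function of the form $\frac12\langle Bz,z\rangle+o(|z|^2)$, where $B$ is the realized matrix. With $\hat H(t)=\int_0^tH$, we obtain
$$\mathcal J(x)\ge r^2\int_{\mathbb T}\psi(u,u\circ\sigma),\qquad\psi(t,t')=\tfrac\theta2\big(\hat H(t)+\hat H(t')\big)+tt'+e(t,t').$$
Equality holds exactly when the inner values minimize almost everywhere. The function $e$ is continuous, symmetric and independent of $\theta$. For small $r$, it satisfies $|e|\le(t^2+t'^2)/20$ on $[-1,1]^2$.

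Let $(t,t')$ minimize $\psi$ on this square. Set $u=t$ on $\{u_n=1\}$ and $u=t'$ elsewhere, and choose minimizing inner values. This gives a minimizing sequence and shows that $\inf\mathcal J=r^2\min\psi$.

Away from the origin, $\psi$ has the sign of $\theta-\chi$, where
$$\chi(t,t')=\frac{-2(tt'+e(t,t'))}{\hat H(t)+\hat H(t')}.$$
We have $\hat H(t)=3t^2$ for $|t|\le\frac14$, $\hat H(t)\ge t^2$ for $|t|\le1$, and $\hat H(1)=\frac{21}{16}$. Hence $\chi<\frac12$ near the origin and wherever $tt'\ge0$, while $\chi(1,-1)>\frac12$. So $\chi$ attains a maximum $\theta^*>\frac12$.

For $\frac12\le\theta\le\theta^*$, every minimum point of $\psi$ is the origin or satisfies $tt'<0$. Any minimizer of $\mathcal J$ therefore has $\operatorname{sgn}(u\circ\sigma)=-\operatorname{sgn}u$. By Lemma 2.3(i), it must be $x=0$.

For $\theta=\frac12$ we have $\inf\mathcal J<0=\mathcal J(0)$, so (a) fails. For $\theta=\theta^*$, the point $0$ is the unique minimizer of $\mathcal J$. However, $\psi$ also has a nonzero minimum point, and the corresponding minimizing sequence stays away from $0$. So (b) fails. ∎

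### 4.2. LP well-posedness for network games

Suppose that every interaction law has the form $F=(f,0,\dots,0)$. Here $f(z)$ represents a contribution to the marginal cost of the player who chooses $z_1$, and the obstacles represent capacities that depend on the actions of others. Then (QVI) expresses the first-order equilibrium conditions of a generalized game.

**Theorem 4.2.** *Assume that some $f$ depends on a variable other than $z_1$. The following are equivalent.*

(a) (QVI) *is solvable on every network.*

(b) *On every network, unique solvability implies LP well-posedness.*

(c) *One of the following holds, at all points of differentiability:*

- *$\partial_jf\le0$ for all $f$ and all $j\ge2$, and all obstacle laws are isotone;*
- *$\partial_1f\ge\sum_{j\ge2}|\partial_jf|$ for all $f$, and all obstacle laws are nonexpansive in the maximum norm.*

*Proof.* Some $A\in J\Gamma$ has $A_{1j}\ne0$ with $j\ge2$, and its other rows vanish. Thus $\Gamma$ is coupled and contains a law that is not a gradient. Taking $v_1=1$ and $v_j$ large with the sign of $-A_{1j}$ shows that $A$ is not $p$-accretive for any finite $p$. Condition (c) says that (O) or $(\mathrm A_\infty)$ holds. Apply Theorems 3.1 and 3.3. ∎

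**Remark 4.1.** The two conditions on $f$ in (c) are strategic complementarity [14] and diagonal dominance [6], both familiar as sufficient conditions. For the classes of games considered here, Theorem 4.2 shows that one of them is necessary.
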